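# Matrix completion for arbitrary populations: Bayes-optimal prediction and near-optimal sampling tradeoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of a matrix with $d$ rows whose columns are drawn from an arbitrary distribution with bounded entries, when each column reveals only a few random entries. Given $K$ fully observed reference columns, nearest neighbors and $\ell_1$-constrained regression can complete a new column from $O(\log K)$ entries. Known ways of imitating these methods with sparse reference columns need polynomially many entries per column or superpolynomially many columns. We give an algorithm that matches them up to error $\varepsilon$ in fully polynomial time. It uses $d\cdot\mathrm{poly}(K/\varepsilon)$ training columns with $O(\log K)$ entries each, and assumes nothing about rank, separation or genericity. For entries with $q$ possible values, we also learn the Bayes-optimal predictor from $d\,(q^t/\varepsilon)^{O(1)}$ columns with $t$ entries each. Both guarantees tolerate a small fraction of adversarial columns. Lower bounds show that the tradeoff is nearly sharp: if training columns reveal $t$ entries, a new column must reveal about $K^{2/t}+\log K$.

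## 1 Introduction

The theory of low-rank matrix completion [1] says that, up to logarithmic factors, $r$ entries per column determine an incoherent matrix of rank $r$. Rank can be a very pessimistic measure, however. If the columns come in $K$ types, the rank may be $K$, while $O(\log K)$ entries suffice to find a type close to a given column. With a library of fully observed columns, nearest-neighbor search attains this logarithmic rate without any model for the data.

In matrix completion there is no such library, since the reference columns are themselves sparse. Suppose a new column reveals $n$ of its $d$ rows and a reference column reveals $t$ random rows. The chance that all $t$ fall among the $n$ is $(n/d)^t$. Telling $K$ types apart calls for $t\approx\log K$ shared rows, so waiting for usable neighbors takes about $d^{\log K}$ columns. The high-rank completion algorithm of Eriksson, Balzano and Nowak [2] pays a price of this kind. For generic unions of subspaces, polynomially many columns are known to contain enough information [3], but that result does not give an efficient algorithm.

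This raises two questions. Can sparse columns replace a fully observed library at polynomial cost, whatever their distribution? And how do the entries revealed by the training columns trade against those required of a new column?

We answer the first question affirmatively and determine the second tradeoff almost exactly. The algorithm never compares two columns. It estimates a compressed moment tensor that is accurate at *most* tuples of rows, even though almost no tuple has been observed. The rows revealed by a new column are random, so this accuracy is enough to run a regression against the entire population.

**Paper Organization.** Sections 1.1 and 1.2 give applications and list our contributions. Section 2 defines the problem. Section 3 states the algorithms and theorems, and then compares them with earlier work. Section 4 covers implementation. Sections 5–7 prove the three theorems, with routine arguments left to the appendix, and Section 8 concludes.

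### 1.1 Motivating Applications

**Cold Start in Collaborative Filtering.** Rows are items and columns are users. A recommender would like to serve a large variety of tastes after seeing a few ratings, although its past users also rated only a few items.

**High-Rank Completion.** Data near a union of many subspaces or a low-dimensional manifold can form a matrix of full rank. Such models rarely hold exactly, so one wants to compete with the best fit without assuming that it is perfect.

**Self-Selected Ratings.** Users tend to rate what they like, so the observed locations depend on the values. Our guarantee for Bayes-optimal prediction allows a bounded amount of this dependence.

### 1.2 Main Contributions

1. We learn the joint law of $t$ observations of a column, and hence the Bayes-optimal predictor, from $d\,(q^t/\varepsilon)^{O(1)}$ columns. The running time is polynomial in this number.
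2. We compete with the best combination of $K$ fully observed columns whose coefficients have $\ell_1$ norm at most $B$. For any fixed $\kappa>0$, the new column needs $O((B/\varepsilon)^{2+\kappa}\log K)$ entries, and the cost is polynomial in $d,K,B$ and $1/\varepsilon$. The same theorem lets us compete with the best $K$ centers or the best $K$ subspaces.
3. We prove lower bounds on the entries per column and the number of columns, and a limit on the tolerable fraction of corrupted columns.

## 2 Problem Setup

We use the normalized inner product $\langle u,v\rangle=\frac1d\sum_a u_av_a$ on $\mathbb R^d$, with norm $\|\cdot\|$. A tensor of order $j$ is a function on $[d]^j$, and its norm is the root mean square of its entries.

The *population* is an unknown distribution $\nu$ on $[-1,1]^d$. We receive $N$ training columns with $t$ observations each, and then $n$ observations of a fixed *target* $z\in[-1,1]^d$. The goal is to estimate $z$, which need not be drawn from $\nu$.

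### 2.1 Assumptions

**Assumption 1 (Sampling).** Authentic training columns are independent draws from $\nu$. Given a column $x$, its observations are i.i.d. pairs $(a,y)$, where $a$ is uniform on $[d]$, $y\in[-1,1]$ and $\mathbb E[y\mid a,x]=x_a$. The target is observed in the same way, independently of the training data.

The noiseless case is $y=x_a$. Sampling with replacement can be simulated from a uniformly random set of at least as many rows.

We also allow corrupted columns, in the model of Chen, Xu, Caramanis and Sanghavi [4].

**Assumption 2 (Corruption).** An unknown set of at most $\gamma N$ training columns is corrupted. This set, and the rows and values that its columns report, may depend arbitrarily on $\nu$. They are independent of the authentic columns and their observations.

### 2.2 The Benchmark

For $K,B\ge1$, define
$$\mathcal C(K,B):=\big\{\,\mathbb E_{x\sim\nu}[\varphi(x)\,x]\ :\ \mathbb E|\varphi|\le B,\ \ \sup|\varphi|\le BK\,\big\}.$$
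This convex set contains the mean of every subpopulation of mass at least $1/K$. It also contains every combination of such means with coefficients of $\ell_1$ norm at most $B$. The *excess risk* of an estimate $\hat z$ is
$$\mathbb E\|\hat z-z\|^2-\inf_{g\in\mathcal C(K,B)}\|g-z\|^2 .$$
Corollary 2 relates this benchmark to more familiar ones. Throughout, $C$ denotes a universal constant that may change between statements.

## 3 Main Results: Algorithms, Guarantees and Limits

The training step estimates the moment tensors
$$T_j(a_1,\dots,a_j):=\mathbb E[x_{a_1}\cdots x_{a_j}].$$
We encode an observation $(a,y)$ as the vector $\xi=d\,y\,e_a$, so that $\langle\xi,w\rangle=yw_a$. The observations of one column are written $\xi_1,\dots,\xi_t$. We view elements of $W\otimes W$ as operators on $W$ through $(u\otimes v)w=\langle v,w\rangle u$.

> **Algorithm 1 (Moment estimation).** Input: an order $t\ge2$ and a threshold $\tau\in(0,1)$.
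>
> Split the columns into $t$ batches of size $m=\lfloor N/t\rfloor$, and put $k=\lfloor t/2\rfloor$. For a space $W$ of order-$j$ tensors, $\mathrm{Mean}(W)$ takes an unused batch and projects each column's $\xi_1\otimes\dots\otimes\xi_j$ onto $W$. It rescales any result of norm above $4\tau^{-5}$ down to that norm, and averages.
>
> 1. Average $\xi_1\otimes\xi_2$ over the first batch. Let $A_1$ be the nearest positive semidefinite matrix with diagonal entries at most $1$. Let $V_1$ be the span of the eigenvectors of the operator $A_1$ with eigenvalue above $2\tau$.
> 2. For $j=2,\dots,k$, put $W_j=V_{j-1}\otimes V_1$. Let $A_j$ be the symmetric part of the operator $\mathrm{Mean}(W_j\otimes W_j)$, and let $V_j$ be the span of its eigenvectors with eigenvalue above $2\tau$.
> 3. Put $W=V_k\otimes V_k$ if $t$ is even, and $W=V_k\otimes V_1\otimes V_k$ if $t$ is odd. Output $\hat T_t=\mathrm{Mean}(W)$.
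>
> If some $V_j$ has dimension above $1/\tau$, stop and output $0$.

The completion step takes $t$ even and uses $\hat T_2,\hat T_4,\dots,\hat T_t$, with $\hat T_0=T_0=1$. For $\theta\in\mathbb R^i$, define coefficients $c_I(\theta)$ by the identity
$$\Big(\sum_{l\le i}\theta_lX_l\Big)^t=\sum_{I\subseteq[i]}c_I(\theta)\prod_{l\in I}X_l,\qquad X\in\{\pm1\}^i. \tag{1}$$
Only sets $I$ of even size at most $t$ appear. For rows $a=(a_1,\dots,a_i)$, let $a_I$ be the subsequence indexed by $I$, and put
$$\hat\Psi(\theta;a):=\frac12\Big((nt)^{t/2}+\max\Big\{0,\sum_Ic_I(\theta)\,\hat T_{|I|}(a_I)\Big\}\Big)^{2/t}.$$

> **Algorithm 2 (Completion).** Input: the target's observations $(a_i,y_i)_{i\le n}$ and $\lambda=BK^{1/t}/\sqrt{nt}$.
>
> For $i=1,\dots,n$, compute for every row $a$
> $$f_i(a)=\frac\lambda2\Big[\hat\Psi\big((\theta_{<i},1);(a_{<i},a)\big)-\hat\Psi\big((\theta_{<i},-1);(a_{<i},a)\big)\Big].$$
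> Let $h_i(a)$ be $f_i(a)$ clipped to $[-1,1]$, and set $\theta_i=(y_i-h_i(a_i))/2$.
>
> Output $\hat z=\frac1n\sum_ih_i$.

### 3.1 Sufficient Conditions for Prediction

Our first theorem competes with a predictor that knows the population and sees exactly the same entries. It allows more general sampling than Assumption 1.

**Theorem 1.** *Suppose the entries take $q\ge2$ known values and are observed without noise. Each authentic column draws its $t\ge2$ rows i.i.d. from a distribution of its own, which may depend on its entries and gives no row probability above $\rho/d$. The authentic columns, together with these distributions, are i.i.d. Let $P$ be the law of the $t$ observations of one column, and put $\Lambda=\rho q$. If $\varepsilon\in(0,\frac12]$, Assumption 2 holds, and*
$$N\ge d\,(\Lambda^t/\varepsilon)^{C},\qquad\gamma\le(\varepsilon/\Lambda^t)^{C},$$
*then Algorithm 1 yields, in time $\mathrm{poly}(N)$, an efficiently evaluable $\hat P$ such that $\sum|\hat P-P|\le\varepsilon$ with probability at least $1-\varepsilon$.*

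*On this event, consider predicting the value of the last observation from its row and the first $t-1$ observations. For every finite action set and every loss in $[0,1]$, the rule that is optimal under $\hat P$ is within $\varepsilon$ of the Bayes risk.*

Our second theorem allows the target to reveal more entries than the training columns do.

**Theorem 2.** *Let $t\ge2$ be even, $n\ge t$ and $M=(en/t)^t$. Suppose Assumptions 1 and 2 hold, with*
$$N\ge d\,M^{C},\qquad\gamma\le M^{-C}.$$
*Then for every $\nu$, every target $z$ and all $K,B\ge1$, Algorithms 1 and 2 run in time $\mathrm{poly}(N)$ and satisfy*
$$\mathbb E\|\hat z-z\|^2\le\inf_{g\in\mathcal C(K,B)}\|g-z\|^2+7BK^{1/t}\sqrt{t/n}.$$

We prove these theorems, and specify $\tau$, in Sections 5 and 6. The quantity $M$ bounds the number of multilinear monomials of degree at most $t$ in the $n$ *revealed* entries. The ambient dimension enters the sample size only linearly.

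#### 3.1.1 Consequences

A suitable degree $t$ makes the cost fully polynomial.

**Corollary 1 (Fully Polynomial Completion).** *Fix $\kappa\in(0,1]$. For $K\ge2$, $B\ge1$ and $\varepsilon\in(0,\frac12]$, excess risk $\varepsilon$ is achieved with*
$$t\le2+\frac{2\log K}{\kappa\log(B/\varepsilon)},\qquad n\le50\,t\,(B/\varepsilon)^{2+\kappa},\qquad N=d\cdot\mathrm{poly}(KB/\varepsilon),$$
*whenever $\gamma\le1/\mathrm{poly}(KB/\varepsilon)$. The degrees of the polynomials are $O(1/\kappa)$.*

*Proof.* Take the least positive even $t$ with $K^{2/t}\le(B/\varepsilon)^\kappa$, and take $n=\lceil49t(B/\varepsilon)^{2+\kappa}\rceil$. The error term in Theorem 2 is then at most $\varepsilon$. Since $B/\varepsilon\ge2$, we have $M\le(B/\varepsilon)^{11t}\le(B/\varepsilon)^{22}K^{22/\kappa}$. ∎

To complete a whole matrix, we treat each column as the target and the others as training data.

**Corollary 2 (Agnostic Matrix Completion).** *Fix $\kappa\in(0,1]$, and suppose each authentic column reveals $n$ entries. In each case below, an authentic column $z\sim\nu$ is completed with expected squared error at most $\mathrm{OPT}+4\varepsilon$. The required values of $N/d$ and $1/\gamma$ are polynomial in $K,B,r$ and $1/\varepsilon$, and the time is $\mathrm{poly}(N)$.*

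*(a) Fully observed library. Here $n=O((B/\varepsilon)^{2+\kappa}\log K)$ and*
$$\mathrm{OPT}=\mathbb E\min_{\sum_i|\alpha_i|\le B}\Big\|z-\sum_{i\le K}\alpha_ix^{(i)}\Big\|^2,$$
*where the $x^{(i)}$ are independent draws from $\nu$.*

*(b) Types. Here $n=O(\varepsilon^{-2-\kappa}\log K)$, and $\mathrm{OPT}$ is the least mean squared distance from $z$ to a set of $K$ points.*

*(c) Subspaces. Here $n=O((r/\varepsilon^3)^{1+\kappa/2}\log K)$, and $\mathrm{OPT}$ is the least mean squared distance from $z$ to a union of $K$ subspaces of dimension $r$.*

The proof is in Appendix B. The competitor in (a) sees all of $z$ and all of its library. Part (b) covers any population supported on a set of covering number $K$ at radius $\sqrt\varepsilon$. In (c), the subspaces may intersect or nearly coincide, and the distribution within them is arbitrary.

### 3.2 Information-Theoretic Limits for Prediction

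The following limits hold for noiseless observations and unlimited computation.

**Theorem 3.** *Let $t\ge2$ be even, $K\ge2$ an integer, $B\ge1$ and $\varepsilon\in(0,\frac18]$. Every estimator has worst-case excess risk at least $2\varepsilon$ under any one of the following conditions:*

*(a) $n\le\frac{B^2}{96\varepsilon}\max\{K^{2/t},\log_2K\}$, and $d$ is a multiple of a certain integer $D(t,K,B,\varepsilon)$;*

*(b) $Nt\le Kd/4$ and $n\le d/4$;*

*(c) $2^{t+3}/K\le\gamma\le1$ and $n\le d/4$.*

*In the setting of Theorem 1, let $\rho=1$, $t\ge5$ and $d\ge16t^2$. If $N\le dq^{t-1}/(256t)$, then every learner exceeds the Bayes error probability by at least $1/4$ on some population.*

We prove this theorem in Section 7.

### 3.3 Tradeoffs Between Training and Target Entries

Fix $B$ and $\varepsilon$. By Theorem 2, a target needs $O(tK^{2/t})$ entries, and then $M=K^22^{O(t)}$. By Theorem 3, it needs $\Omega(K^{2/t}+\log K)$ entries however many training columns are available. These bounds agree up to constants when $t$ is constant or of order $\log K$, and up to a factor $O(t)$ in between.

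Thus two entries per training column force the target to reveal order $K$ entries, the rate suggested by rank. Four entries reduce this to $\sqrt K$, and $\log K$ entries reduce it to $\log K$. The whole curve is attained in polynomial time.

The linear dependence of $N$ on $d$ is optimal, and $N/d$ must grow polynomially in $K$, or in $q^t$ for Theorem 1. For $t\le\frac12\log_2K$, the corrupted fraction must also be polynomially small. We do not determine the best exponents in these last statements.

### 3.4 Connections to Prior Work and Innovation

Spectral and mixture-model methods [5, 6] need a number of entries per column that is polynomial in the rank or the number of types. Nearest-neighbor methods for latent variable models need about $\sqrt d$ entries so that columns overlap [7], or a spectrum of bounded rank [8]. Logarithmic rates are known when the recommender creates overlap by choosing the items [9].

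For unions of subspaces, [2] obtains exact recovery from $O(r\log^2d)$ entries per column, under a separation condition and with roughly $d^{\log d}$ columns. Tensor lifting of degree $p$ [10] aims at $K^{1/p}r$ entries, works in dimension $\binom{d+p-1}{p}$, and comes with identifiability guarantees. Even [11] studies thresholds for clustering Gaussian mixtures with missing entries.

Other work pursues the stronger goal of identifying the population itself. Its cost is exponential in the number of types [12], quasi-polynomial in that number [13], or exponential in the inverse observation rate [14]. To our knowledge, no earlier result achieves logarithmically many passively sampled entries per column in polynomial time, even for $K$ arbitrary types.

The closest technical work is by Liu and Li [15] and by Diakonikolas and Kane [16]. The recursive projection in step 2 of Algorithm 1 is their method for the moments of finite mixtures. We analyze it using the trace in place of the number of components, which covers every population. The use of Grothendieck's inequality in step 1 follows [17, 18]. It gives a sample size linear in $d$, even with corrupted columns. Algorithm 2 is a finite-difference form of the $p$-norm algorithm [19, 20].

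Our main new step connects these tools. The $p$-norm algorithm, with the whole population as its experts, depends on $\nu$ only through at most $M$ *randomly located* moments. Average accuracy $1/\mathrm{poly}(M)$ therefore replaces access to complete columns, and the degree can be chosen so that $M$ is polynomial.

There is no conflict with the conjectured $d^{t/2}$ barrier for tensor completion [21]. There one observes only an entry of the tensor. Here one observes the individual factors, which also reveal the lower moments.

## 4 Implementation

No tensor is stored in full. An orthonormal basis of $V_j$ is stored by its coordinates in the product basis of $V_{j-1}\otimes V_1$, which takes at most $\tau^{-3}$ numbers. All its basis functions can then be evaluated at $(a_1,\dots,a_j)$ recursively, in $O(j\tau^{-3})$ operations. The identity
$$\langle f,\xi_1\otimes\dots\otimes\xi_j\rangle=y_1\cdots y_j\,f(a_1,\dots,a_j)$$
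gives the projections in $\mathrm{Mean}$, and the same recursion evaluates any entry of $\hat T_t$.

Step 1 is a semidefinite program, and accuracy $\tau/20$ suffices (Appendix A). The expansion (1) takes $t$ multiplications of multilinear polynomials with at most $M$ terms. As usual, we count real arithmetic operations and treat eigendecompositions as exact. The polynomial exponents are large, and we make no claim of practical efficiency.

## 5 Proof of Theorem 1

We first state a guarantee for Algorithm 1. We then control its sampling error and its projection error, and finally convert moments into probabilities.

### 5.1 Notation and Preliminaries

We work under a condition weaker than Assumption 1. Given an authentic column, its observations are i.i.d. and satisfy, for all $i\in[d]$,
$$|y|\le1,\qquad\mathbb E\big[|y|\mathbf 1\{a=i\}\big]\le\frac1d,\qquad x_i=d\,\mathbb E\big[y\mathbf 1\{a=i\}\big]. \tag{2}$$
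Conditionally on the column, it follows that $x\in[-1,1]^d$, that $\mathbb E\xi=x$, and that $\mathbb E\langle\xi,w\rangle^2\le\|w\|^2$ for every $w$.

**Proposition 1.** *Let $t\ge2$ and $\zeta,\delta\in(0,\frac12]$. Suppose (2) and Assumption 2 hold, with $N\ge d(t/\zeta)^C\log(1/\delta)$ and $\gamma\le(\zeta/t)^C$. Then Algorithm 1 with $\tau=\zeta^2/(7t)$ satisfies $\|\hat T_t-T_t\|\le\zeta$ with probability at least $1-\delta$.*

Write $\Pi_W$ for the orthogonal projection onto $W$. Put $\Pi_j=\Pi_{V_j}$ and $W_1=\mathbb R^d$. Let $S_j$ be $T_{2j}=\mathbb E[x^{\otimes j}\otimes x^{\otimes j}]$ viewed as an operator. It is positive semidefinite, with trace $\mathbb E\|x\|^{2j}\le1$. The tensor norm of an operator is its Hilbert–Schmidt norm, so it bounds the operator norm.

### 5.2 Sampling Error

The next two lemmas are proved in Appendix A. Both concern a batch in which at most a $\tau^6/32$ fraction of the columns is corrupted.

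**Lemma 1.** *If $m\ge C\tau^{-4}(d+\log(2/\delta'))$, then $\|A_1-T_2\|\le\tau$ with probability at least $1-\delta'$.*

**Lemma 2.** *Let $W$ be a space of order-$j$ tensors, where $j\le t$. Suppose $\dim W\le\tau^{-4}$ and $W$ is independent of the authentic data in the batch. If $m\ge C\tau^{-12}\log(2/\delta')$, then $\|\mathrm{Mean}(W)-\Pi_WT_j\|\le\tau$ with probability at least $1-\delta'$.*

Condition on the corrupted set and its data. The algorithm uses $k+1\le t$ batches, each with corrupted fraction at most $2t\gamma$. Every space passed to $\mathrm{Mean}$ depends only on earlier batches and has dimension at most $\tau^{-4}$. Under the hypotheses of Proposition 1, both lemmas therefore apply with $\delta'=\delta/t$. With probability at least $1-\delta$, every estimate computed satisfies
$$\|A_j-\Pi_{W_j}S_j\Pi_{W_j}\|\le\tau,\qquad\|\hat T_t-\Pi_WT_t\|\le\tau. \tag{3}$$

Assume this event. By Weyl's inequality, $\dim V_j$ is at most the number of eigenvalues of $\Pi_{W_j}S_j\Pi_{W_j}$ above $\tau$. The trace bound gives $\dim V_j\le1/\tau$, so the algorithm does not stop early. Also, by (3) and the definition of $V_j$,
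$$\mathbb E\langle w,x^{\otimes j}\rangle^2\le3\tau\|w\|^2\qquad\text{for all }w\in W_j\cap V_j^\perp. \tag{4}$$

### 5.3 Projection Error

An individual tensor $x^{\otimes j}$ may lie almost entirely outside $V_j$. We show that population averages of these tensors nevertheless lie close to $V_j$, and that the errors add over the levels. Define
$$\eta_j:=\sup_{\mathbb E\varphi^2\le1}\big\|(I-\Pi_j)\,\mathbb E[\varphi(x)x^{\otimes j}]\big\|^2 .$$
Let $\Phi(x)$ be any tensor-valued function. Expanding it in an orthonormal basis and applying the definition to each coordinate gives
$$\big\|\mathbb E\big[\big((I-\Pi_j)x^{\otimes j}\big)\otimes\Phi(x)\big]\big\|^2\le\eta_j\,\mathbb E\|\Phi(x)\|^2. \tag{5}$$
The order of the tensor factors does not affect this bound.

**Lemma 3.** *On the event (3), $\eta_j\le(6j-3)\tau$ for all $j\le k$.*

*Proof.* Fix $\varphi$ with $\mathbb E\varphi^2\le1$, and let $U=\mathbb E[\varphi\,x^{\otimes j}]$. For a unit vector $w\in W_j\cap V_j^\perp$, Cauchy–Schwarz and (4) give $\langle w,U\rangle^2\le3\tau$. Hence
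$$\|(\Pi_{W_j}-\Pi_j)U\|^2\le3\tau.$$
This proves the case $j=1$.

For $j\ge2$, we have a decomposition into mutually orthogonal projections:
$$I-\Pi_j=(I-\Pi_{j-1})\otimes I\;+\;\Pi_{j-1}\otimes(I-\Pi_1)\;+\;(\Pi_{W_j}-\Pi_j).$$
Apply it to $U$. By (5) with $\Phi=\varphi x$, the first term has squared norm at most $\eta_{j-1}$. By (5) with $\Phi=\varphi\,\Pi_{j-1}x^{\otimes(j-1)}$, the second has squared norm at most $\eta_1$. Therefore $\eta_j\le\eta_{j-1}+\eta_1+3\tau\le\eta_{j-1}+6\tau$. ∎

For odd $t$, we decompose in the same way:
$$I-\Pi_W=(I-\Pi_k)\otimes I\otimes I+\Pi_k\otimes(I-\Pi_1)\otimes I+\Pi_k\otimes\Pi_1\otimes(I-\Pi_k).$$
For even $t$, the middle factor and the middle term are absent. In both cases, (5) and Lemma 3 give
$$\|(I-\Pi_W)T_t\|^2\le2\eta_k+\eta_1\le6t\tau.$$
Since $\hat T_t\in W$, (3) now yields $\|\hat T_t-T_t\|^2\le\tau^2+6t\tau\le\zeta^2$. This proves Proposition 1. ∎

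### 5.4 From Moments to Probabilities

Treat the $D=dq$ pairs (row, value) as the rows of a new matrix. An authentic column draws these pairs i.i.d. with probabilities $p_i\le\rho/d=\Lambda/D$. Record a draw of pair $i$ as the observation $(i,1/\Lambda)$. Then (2) holds in dimension $D$ with $x_i=Dp_i/\Lambda$, and so $T_t=(D/\Lambda)^tP$.

Apply Proposition 1 with $\zeta=\varepsilon\Lambda^{-t}$ and $\delta=\varepsilon$. Its hypotheses follow from those of the theorem, because $q,t\le\Lambda^t$. Put $\hat P=(\Lambda/D)^t\hat T_t$. By Cauchy–Schwarz,
$$\sum|\hat P-P|\le\Lambda^t\|\hat T_t-T_t\|\le\varepsilon.$$

Finally, let $\Delta$ be the loss of the rule optimal under $\hat P$ minus the loss of the Bayes rule, as a function of the $t$ observations. Then $|\Delta|\le1$ and $\sum\hat P\Delta\le0$, even if $\hat P$ has negative entries. Hence $\sum P\Delta\le\sum(P-\hat P)\Delta\le\varepsilon$. ∎

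## 6 Proof of Theorem 2

We show that the moments at the revealed rows are accurate, and that $\hat\Psi$ is then close to a smooth convex potential. A regret bound for the predictions $h_i(a_i)$ follows, and averaging completes the proof.

### 6.1 Accuracy at the Revealed Rows

Apply Proposition 1 to each order $2,4,\dots,t$, with $\zeta=M^{-3}/6$ and $\delta=1/(4tM)$. Since $t\le M$, its hypotheses hold for a large enough $C$. All the runs succeed except with probability $1/(8M)$.

Put $\beta=(t/n)^{t/2}/(2n)$. Let $\mathcal E$ be the event that
$$|\hat T_{|I|}(a_I)-T_{|I|}(a_I)|\le\beta$$
for every $I\subseteq[n]$ of even size at most $t$. There are at most $\sum_{j\le t}\binom nj\le M$ such sets. The same inequality gives $n\le M$, and hence $\beta^{-2}\le4M^3$.

Each $a_I$ is uniform on $[d]^{|I|}$ and independent of the training data. Given successful runs, the error at $a_I$ thus has mean square at most $\zeta^2$. Markov's inequality and a union bound give
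$$\mathbb P(\mathcal E^c)\le\frac1{8M}+4M^4\zeta^2\le\frac1{4M}. \tag{6}$$

### 6.2 The Potential

Fix the rows $a_1,\dots,a_n$. For the analysis only, draw $x\sim\nu$, and then draw conditionally independent signs $X_1,\dots,X_n$ with $\mathbb E[X_i\mid x]=x_{a_i}$. Then $\mathbb E\prod_{i\in I}X_i=T_{|I|}(a_I)$, even if some rows repeat. For $\theta\in\mathbb R^n$, define
$$\Psi(\theta):=\frac12\Big((nt)^{t/2}+\mathbb E\Big(\sum_i\theta_iX_i\Big)^t\Big)^{2/t}.$$
Shorter vectors $\theta$ are padded with zeros.

Add to the probability space an atom of mass one, on which every $X_i$ vanishes. Then $\Psi(\theta)$ is half the squared $L^t$ norm of $\sqrt{nt}\,\mathbf 1_{\rm atom}+\sum_i\theta_iX_i$, so $\Psi$ is convex. For $t\ge2$, the smoothness inequality for $L^t$ [22] states that
$$\tfrac12\big(\|F+G\|_t^2+\|F-G\|_t^2\big)\le\|F\|_t^2+(t-1)\|G\|_t^2 .$$
Taking $G=X_i$ gives
$$\tfrac12\big(\Psi(\theta+e_i)+\Psi(\theta-e_i)\big)\le\Psi(\theta)+\tfrac{t-1}2. \tag{7}$$

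For $\theta\in[-1,1]^i$, expanding (1) gives $\sum_I|c_I(\theta)|\le n^t$. The map $u\mapsto\frac12u^{2/t}$ has derivative at most $n(nt)^{-t/2}$ on $[(nt)^{t/2},\infty)$. On $\mathcal E$ we therefore have
$$|\hat\Psi(\theta;a_{\le i})-\Psi(\theta)|\le n(nt)^{-t/2}\,n^t\beta=\tfrac12. \tag{8}$$

### 6.3 The Regret Bound

Assume $\mathcal E$, and write $\Psi_\pm=\Psi(\theta_{<i},\pm1)$. Since $\theta_i\in[-1,1]$, convexity gives
$$\Psi(\theta_{\le i})\le\frac{\Psi_++\Psi_-}2+\theta_i\frac{\Psi_+-\Psi_-}2 .$$
By (8), $f_i(a_i)$ is within $\lambda/2$ of $\lambda(\Psi_+-\Psi_-)/2$. Combining these facts with (7),
$$\lambda\big(\Psi(\theta_{\le i})-\Psi(\theta_{<i})\big)\le\frac{\lambda t}2+\theta_if_i(a_i).$$

Clipping can only increase the last term. Indeed, if $f_i(a_i)>1$, then $h_i(a_i)=1$ and $\theta_i\le0$, and the case $f_i(a_i)<-1$ is symmetric. Summing over $i$ and using $\Psi(0)=nt/2$, we obtain
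$$\lambda\Psi(\theta)\le\lambda nt+\sum_i\theta_ih_i(a_i). \tag{9}$$

Now fix $g=\mathbb E[\varphi x]\in\mathcal C(K,B)$, and put $B'=BK^{1/t}$. Interpolation gives
$$\|\varphi\|_{t/(t-1)}\le\|\varphi\|_1^{1-1/t}\|\varphi\|_\infty^{1/t}\le B'.$$
By Hölder's inequality,
$$\sum_i\theta_ig_{a_i}=\mathbb E\Big[\varphi(x)\sum_i\theta_iX_i\Big]\le B'\sqrt{2\Psi(\theta)}\le\lambda\Psi(\theta)+\frac{B'^2}{2\lambda}. \tag{10}$$
For real numbers, $(y-h)^2-(y-g)^2\le2(y-h)(g-h)$. With (9), (10) and $\lambda=B'/\sqrt{nt}$, this shows that on $\mathcal E$,
$$\sum_i\big[(y_i-h_i(a_i))^2-(y_i-g_{a_i})^2\big]\le4\sum_i\theta_i\big(g_{a_i}-h_i(a_i)\big)\le6B'\sqrt{nt}. \tag{11}$$

### 6.4 Averaging

Off $\mathcal E$, each summand on the left of (11) is at most $4$. The vector $h_i$ is independent of $(a_i,y_i)$, so the $i$-th summand has expectation $\mathbb E\|h_i-z\|^2-\|g-z\|^2$. By convexity, (6) and (11),
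$$\mathbb E\|\hat z-z\|^2-\|g-z\|^2\le6B'\sqrt{t/n}+\frac1M\le7B'\sqrt{t/n}.$$
This holds for every $g\in\mathcal C(K,B)$, which proves the theorem. ∎

## 7 Proof of Theorem 3

In each case we draw the instance at random and bound the average risk. We use the fact that a uniform sign independent of the data is estimated with mean squared error at least $1$.

### 7.1 Condition (a): Too Few Target Entries

We need a set $\mathcal D\subseteq\{\pm1\}^{D_0}$ of size at most $K$ that contains the all-ones vector and whose uniform distribution is $t$-wise uniform. One choice is the full cube with $D_0=\lfloor\log_2K\rfloor$. Another is the dual BCH code [23], which for every $\ell\ge1$ has length $2^\ell-1$, has size at most $2^{\ell t/2}$, and is $t$-wise uniform. We use $\ell=\lfloor\frac2t\log_2K\rfloor$ when this is positive. The longer of the two choices has
$$D_0\ge\tfrac14\max\{K^{2/t},\log_2K\}.$$

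Let $L$ be the largest odd integer at most $B^2/(32\varepsilon^2)$, so $L\ge B^2/(96\varepsilon^2)$. Put $D=D_0L$. We take $d=D$, since multiples of $D$ follow by repeating rows.

Choose the target $z$ uniformly from $\{\pm1\}^D$. To draw a column from $\nu$, first draw $u$ uniformly from $\mathcal D$. For each $i\le D_0$, draw a uniform block of $L$ signs conditioned to have majority $u_i$. Concatenate the blocks and multiply entrywise by $z$.

Any $t$ blocks are independent and uniform, so the training data are independent of $z$. Condition (a) gives $n\le4\varepsilon D$. Every estimator therefore has average risk at least $1-n/D\ge1-4\varepsilon$.

On the other hand, the subpopulation on which $u$ is all ones has mass at least $1/K$. Its mean is $bz$, where $b$ is the expected absolute value of an average of $L$ independent uniform signs. Khintchine's inequality gives $b\ge(2L)^{-1/2}\ge4\varepsilon/B$. Hence $4\varepsilon z\in\mathcal C(K,B)$, and the benchmark is at most $(1-4\varepsilon)^2\le1-6\varepsilon$. The excess risk is at least $2\varepsilon$.

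### 7.2 Condition (b): Too Few Columns

Let $\nu$ be uniform on $K$ independent uniform sign vectors, and let $z$ be the first of them. The benchmark is zero. Even if the type of each column is disclosed, the expected fraction of entries of $z$ ever observed is at most $Nt/(Kd)+n/d\le\frac12$. The risk is thus at least $\frac12$.

For the final assertion of the theorem, use $K=\lfloor q^{t-1}/16\rfloor\ge q^{t-1}/32$ independent uniform $q$-ary vectors. Consider a predictor that knows them and selects any type consistent with the first $t-1$ observations. It errs only if a row repeats or another type matches. The average Bayes error is therefore at most
$$\frac{t^2}{2d}+\frac K{q^{t-1}}\le\frac3{32}.$$
A learner has seen the queried entry of the relevant type with probability at most $Nt/(Kd)+t/d\le\frac14$. It thus errs with probability at least $\frac38$, and the difference exceeds $\frac14$.

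### 7.3 Condition (c): Too Many Corrupted Columns

Choose $z$ uniformly from $\{\pm1\}^d$. Let $\nu$ output $z$ with probability $1/K$, and a uniform sign vector otherwise. Mark each training column as corrupted independently with probability $\gamma_0=2^t/K\le\gamma/8$.

A corrupted column draws its rows uniformly. On its at most $t$ distinct rows, let $\mathsf U$ be the uniform law of the signs, and let $\mathsf Z$ be the point mass at the signs of $z$. The column reports signs drawn from
$$\mathsf U+\frac{1-\gamma_0}{\gamma_0K}\,(\mathsf U-\mathsf Z).$$
This is a probability distribution, because the coefficient is at most $2^{-t}$. An authentic column reports from $\mathsf U-(\mathsf U-\mathsf Z)/K$. The mixture of the two is exactly $\mathsf U$, so the training data are independent of $z$. The risk is then at least $1-n/d\ge\frac34$.

By Markov's inequality, more than $\gamma N$ columns are marked with probability at most $\frac18$. In that case, let the adversary corrupt nothing. We may assume $\hat z\in[-1,1]^d$, so this changes the risk by at most $\frac48$. The risk remains at least $\frac14\ge2\varepsilon$, while the benchmark is zero. ∎

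## 8 Conclusion

For every population with bounded entries, columns with logarithmically many random observations can replace a fully observed library at polynomial cost. The number of entries then required of a new column is close to the information-theoretic limit.

Our guarantees have additive error, and they do not give exact recovery for noiseless algebraic models. Other open questions are the best exponent of $K$ in the number of columns, and the factor of order $t/\varepsilon$ between our upper and lower bounds on $n$.

## Appendix A. Proofs of Lemmas 1 and 2

In both proofs, we compare the batch with a clean batch in which the corrupted columns are replaced by independent authentic ones.

**Proof of Lemma 1.** Let $\bar A$ be the batch average of $\xi_1\otimes\xi_2$. For $\sigma,\sigma'\in\{\pm1\}^d$, the quantity $\langle\bar A,\sigma\otimes\sigma'\rangle$ is an average of terms in $[-1,1]$. Corruption changes it by at most $\tau^6/16$. Apply Hoeffding's inequality to the clean batch, with a union bound over the $4^d$ pairs. With probability at least $1-\delta'$,
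$$\max_{\sigma,\sigma'}|\langle\bar A-T_2,\sigma\otimes\sigma'\rangle|\le\tau^2/4 .$$

Let $\mathcal K$ be the set of positive semidefinite matrices with diagonal entries at most $1$. Its elements are Gram matrices of vectors in the unit ball. Grothendieck's inequality, whose constant is below $1.8$, gives $|\langle\bar A-T_2,A\rangle|\le0.45\tau^2$ for every $A\in\mathcal K$. Since $T_2\in\mathcal K$ and $A_1$ is the projection of $\bar A$ onto the convex set $\mathcal K$,
$$\|A_1-T_2\|^2\le\langle\bar A-T_2,A_1-T_2\rangle\le0.9\tau^2 .$$
Thus $\|A_1-T_2\|\le0.95\tau$, which leaves room for a numerical error of $\tau/20$. ∎

**Proof of Lemma 2.** For an authentic column, let $Y=\Pi_W(\xi_1\otimes\dots\otimes\xi_j)$. Conditional independence gives $\mathbb EY=\Pi_WT_j$. Given the column, the second-moment operator of $\xi_1\otimes\dots\otimes\xi_j$ is a tensor product of operators between $0$ and $I$. Hence $\mathbb E\|Y\|^2\le\dim W\le\tau^{-4}$.

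Put $R=4\tau^{-5}$. Rescaling to norm at most $R$ shifts the mean by at most $\mathbb E\|Y\|^2/R\le\tau/4$. Corruption shifts the average by at most $2R\tau^6/32=\tau/4$.

The distance between the clean rescaled average and its mean has expectation at most $R/\sqrt m$. By McDiarmid's inequality, with probability at least $1-\delta'$ this distance is at most
$$R\big(1+\sqrt{2\log(1/\delta')}\big)/\sqrt m\le\tau/2.$$
Adding the three errors proves the lemma. ∎

## Appendix B. Proof of Corollary 2

In each case we find $K'$ and $B$ such that
$$\mathbb E_z\,\mathrm{dist}(z,\mathcal C(K',B))^2\le\mathrm{OPT}+3\varepsilon.$$
Our choices satisfy $K'\le K(B/\varepsilon)^2$, so Corollary 1 gives $t=O(\log K)$ and the stated values of $n$. The distance is always at most $1$, because $0\in\mathcal C(K',B)$.

**(a)** Take $K'=K/\varepsilon$. Fix $z$, let $g$ be its projection onto the closure of $\mathcal C(K',B)$, and put $w=z-g$. Choose $b\ge0$ with
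$$\mathbb P(|\langle x,w\rangle|>b)\le1/K'\le\mathbb P(|\langle x,w\rangle|\ge b)=:p.$$
The function $\varphi=\frac Bp\,\mathrm{sign}\langle x,w\rangle\,\mathbf 1\{|\langle x,w\rangle|\ge b\}$ satisfies the constraints defining $\mathcal C(K',B)$. Optimality of the projection gives $\langle g,w\rangle\ge\langle\mathbb E[\varphi x],w\rangle\ge Bb$.

With probability at least $1-\varepsilon$, every library column satisfies $|\langle x^{(i)},w\rangle|\le b$. Every allowed combination $v$ then satisfies $\langle v,w\rangle\le\langle g,w\rangle$. It follows that $\langle z-v,w\rangle\ge\|w\|^2$, and so $\|z-v\|\ge\|w\|$. The library's expected error is therefore at least $\|w\|^2-\varepsilon$.

**(b)** Take $K'=K/\varepsilon$ and $B=1$. Partition the population by the nearest optimal center. Cells of mass below $\varepsilon/K$ contribute at most $\varepsilon$ in total. The mean of any other cell lies in $\mathcal C(K',1)$, and on average it fits that cell at least as well as the center does.

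**(c)** Take $K'=rK/\varepsilon^2$ and $B=\sqrt{r/\varepsilon}$. Partition the population by the nearest optimal subspace, and again discard the cells of mass below $\varepsilon/K$ at cost $\varepsilon$.

In a remaining cell $F$, let $(\mu_i,u_i)_{i\le r}$ be the leading eigenpairs of $\mathbb E[x\otimes x\mid F]$. Their span is a best subspace of dimension $r$ for that cell. Dropping those with $\mu_i<\varepsilon/r$ costs at most $\varepsilon$. With sums over the retained indices, put
$$w=\sum_i\frac{\langle z,u_i\rangle}{\mu_i}u_i,\qquad\varphi(x)=\frac{\langle x,w\rangle\,\mathbf 1_F(x)}{\nu(F)} .$$
Then $\mathbb E[\varphi x]$ is the projection of $z$ onto the retained eigenvectors. Moreover,
$$\sup|\varphi|\le\frac r\varepsilon\cdot\frac K\varepsilon\le BK',\qquad(\mathbb E|\varphi|)^2\le\sum_i\frac{\langle z,u_i\rangle^2}{\mu_i}.$$
For $z$ drawn from $F$, the last sum has mean at most $r$, so it exceeds $B^2$ with probability at most $\varepsilon$. Outside this event, the projection lies in $\mathcal C(K',B)$. The three costs total $3\varepsilon$. ∎
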